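# Distributed Improper Online Prediction with Limited Memory for Smooth and Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much memory the learners of a network need in order to attain optimal regret. The benchmark is a convex set with a linear optimization oracle whose answers take about $a$ bits to describe. Each convex Lipschitz loss depends on the decision through $h$ linear predictions, the adversary is oblivious, and decisions may leave the benchmark set. For $n$ learners on a graph of diameter $\Delta$ and any $M\ge a+h$, we give a randomized method that keeps $\tilde{\mathcal O}(M)$ bits per learner between rounds and has regret $\mathcal O(n\sqrt{\Delta T}+nT\,ah/M^2)$ for smooth losses. Averaging oracle answers, or hashing features, leaves an error that decays only as $1/M$. Without smoothness, our second term becomes $nT\sqrt{ah}/M$. Both bounds extend to dynamic regret. When $M$ is at most a constant fraction of the dimension, we prove matching lower bounds, up to logarithmic factors in memory, for convex hulls of sparse vectors, for group-lasso balls, and for trace-norm balls of $h\times k$ matrices with $k=\mathcal O(h)$. For trace-norm multiclass logistic regression with $T^{1/4}\le\min\{k,h\}$, optimal static regret is attained with memory, message size and amortized time $\tilde{\mathcal O}((k+h)T^{1/4})$.

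## Introduction

In distributed online convex optimization (D-OCO), $n$ learners occupy the vertices of a connected graph. In round $t$, learner $i$ chooses $\mathbf x_{t,i}\in\mathbb R^d$, sees a gradient of its own loss $f_{t,i}$, and talks to its neighbors. It is judged on the global loss $f_t=\sum_j f_{t,j}$ through

$$\mathrm{Regret}_i=\sum_{t=1}^T f_t(\mathbf x_{t,i})-\sum_{t=1}^T f_t(\mathbf u_t),\tag{1}$$

where the comparators $\mathbf u_t$ lie in a convex set $\mathcal K$. Their path length is $P_T=\sum_{t\ge2}\|\mathbf u_t-\mathbf u_{t-1}\|$. Static regret is the case $P_T=0$.

Projection-free methods were brought to D-OCO for the sake of learners with few resources. Wang et al. (2023) showed that smoothness helps such learners. Their method, D-OSPA, averages answers of a linear optimization oracle and has regret $\mathcal O(T^{2/3})$, with a factor that grows with $d$. However, every learner still stores and transmits a dense vector in $\mathbb R^d$. Their experiments concern multiclass logistic regression over the trace-norm ball, with $h$ classes and $k$ features. There the dense vector has $hk$ entries, although an oracle answer is described by $k+h$ numbers. This raises the question we study: how small can a learner be and still have optimal regret, and what does smoothness buy?

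There are two familiar ways to shrink a model. One is to keep an average of $q$ oracle answers, which adds a term of order $T/q$ to the regret for smooth losses (Wang et al. 2023, Theorem 2). The other is to hash the features to $m$ coordinates, which adds a variance term of order $T/m$. Either way, $\sqrt T$ regret calls for about $\sqrt T$ components.

We show that the two savings can be multiplied, so that the added term is $T/(mq)$. Our learner holds an anchor, made of $q$ oracle answers and changed only between long blocks of rounds. Changing it so rarely costs the squared norm of each block's total gradient. Inside a block, a correction in the hashed space earns exactly the squared norm of the hashed gradient. These two norms can differ greatly, because the gradients react to the hashing. Smoothness charges for that reaction, and the charge covers the difference.

Our contributions are as follows.

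- We give a method with $\tilde{\mathcal O}(M)$ bits per learner and regret $\mathcal O(n\sqrt{\Delta T(1+P_T)}+nT\,ah/M^2)$ for smooth losses. It does not need to know $P_T$. Here $a$ is the description length of an oracle answer, $h$ is the number of predictions entering a loss, and $M\ge a+h$.
- For the trace-norm ball and static regret, we implement it with memory, message size and amortized time $\tilde{\mathcal O}(m(k+h))$. The added term is $nT/m^2$, so $m=T^{1/4}$ suffices.
- We prove matching lower bounds for the sets listed in the abstract. They show that smoothness lowers the memory needed for optimal regret from order $T^{1/2}$ to order $T^{1/4}$, and that deterministic learners cannot obtain this saving.

Our setting differs from that of D-OSPA in two ways. First, the learners are *improper*: $\mathcal K$ is the benchmark, and the decisions need not belong to it. The lower bounds allow the same freedom. Second, the results are useful when $h$ is much smaller than $d$, as in linear classification and regression. They give no saving for arbitrary smooth losses.

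## Related Work

### Projection-Free Methods in OCO and D-OCO

Hazan and Kale (2012) obtained $\mathcal O(T^{3/4})$ regret with one oracle call per round. Hazan and Minasyan (2020) obtained a dimension-dependent $\mathcal O(T^{2/3})$ bound for smooth losses. Distributed methods are due to Zhang et al. (2017), Wan, Tu, and Zhang (2020), and Wang et al. (2023). Recent lower bounds show that $T^{3/4}$ cannot be improved in high dimension when feasibility must be certified through the oracle, even for linear losses (Weibel et al. 2026; Sinha 2026; see also Aggarwal 2026). Those bounds count oracle calls, whereas we count memory.

With dense states and projections, nearly optimal static and dynamic regret in D-OCO is known (Wan et al. 2024; Wan 2025). We adapt the batching and the network lower-bound argument of these works. Methods with generic message compression pay a power of the compression ratio (Yang et al. 2026).

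### Learning with Limited Memory

Memory has been studied for sparse stochastic regression (Steinhardt and Duchi 2015), streaming linear classifiers (Tai et al. 2018), and offline low-rank optimization (Yurtsever et al. 2017). Adversarial results exist for experts (Peng and Rubinstein 2023) and for online PCA (arXiv:2612.21107), where the losses are linear. Online gradient boosting handles smooth losses with $q$ base learners and an error of order $T/q$ (Beygelzimer et al. 2015). We know of no earlier guarantee in our adversarial setting whose error decays faster than $1/M$. Offline, Makovoz (1996) showed that compactness improves the rate of approximation by sampling.

Several of our ingredients are known. The anchor update is a proximal step solved by Frank–Wolfe, as in Lan and Zhou (2016). Blockwise proximal steps appear in Wang, Wang, and Srebro (2017). Learning in a random subspace and then transferring the result to the full space appears in Zhang et al. (2013) and Hao, Cao, and Mou (2024). Yue et al. (2023) relate random compression to the trace of the Hessian. Lemma 3 is a variant of the stable-rank bound of Cohen, Nelson, and Woodruff (2016), proved by the grouping argument of Candès, Romberg, and Tao (2006). Our new step is to pay for the slow update with the gain of the hashed learner, against adversarial losses.

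## Main Results

We first fix the model, then present the methods and the lower bounds.

### Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. When a decision is a matrix, its norm as a vector is the Frobenius norm $\|\cdot\|_F$. The notation $\tilde{\mathcal O}$ hides powers of $\log(2ndTM/\delta)$, where $\delta$ is the failure probability.

**Assumption 1.** *The set $\mathcal K\subset\mathbb R^d$ is convex and compact, its points have norm at most $D$, and it has a linear optimization oracle. There is an integer $a\ge1$ such that:*

- *$\mathcal K$ lies in the convex hull of at most $2^a$ points of norm at most $2D$;*
- *for each $\xi\in(0,1/2)$, an oracle answer can be encoded with error $\xi D$ in $\mathcal O(a\log(d/\xi))$ bits.*

**Assumption 2.** *The losses are fixed in advance and have the form $f_{t,i}(\mathbf x)=\ell_{t,i}(A_{t,i}\mathbf x)$, where $\|A_{t,i}\|\le1$ and $\|A_{t,i}\|_F^2\le h$ for an integer $h$. Each $\ell_{t,i}$ is convex, $G$-Lipschitz and $\beta$-smooth on its whole space. Here $\beta\in(0,\infty]$, and $\beta=\infty$ means that smoothness is not assumed.*

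**Assumption 3.** *The graph is connected and has diameter $\Delta\le T$, with $\Delta=1$ if $n=1$. Neighbors may exchange one message at the end of each round. Before round 1, the learners are given a rooted spanning tree of depth at most $\Delta$ and their initial random seeds.*

**Definition 1.** *The memory of a learner is the number of bits it carries from one round to the next, including whatever it keeps of its messages.*

**Remark 1.** Standard nets give Assumption 1 for the following sets.

| Set of radius $D$ | $a$ |
|---|---|
| $\mathcal K_p$, the convex hull of $p$-sparse vectors of norm $D$ ($p=1$ is the $\ell_1$ ball) | $\mathcal O(p\log 2d)$ |
| Group-lasso ball in $\mathbb R^{h\times k}$ (the column norms sum to at most $D$) | $\mathcal O(h+\log k)$ |
| Trace-norm ball in $\mathbb R^{h\times k}$ | $\mathcal O(k+h)$ |

Assumption 2 covers $f(X)=\ell(X\mathbf e)$ for $X\in\mathbb R^{h\times k}$ and $\|\mathbf e\|\le1$. The multiclass logistic loss has $G=\sqrt2$ and $\beta=1/2$.

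We use two published results.

**Lemma 1** (Clarkson and Woodruff 2009). *Let $\gamma,\delta'\in(0,1/2)$. Let $\Pi$ have $R=\Theta(\gamma^{-2}\log(1/\delta'))$ rows and uniform entries $\pm R^{-1/2}$ that are $\Theta(\log(1/\delta'))$-wise independent, with sufficiently large constants. For fixed $\mathbf x,\mathbf y$, with probability at least $1-\delta'$,*
$$|\langle\Pi\mathbf x,\Pi\mathbf y\rangle-\langle\mathbf x,\mathbf y\rangle|\le\gamma\|\mathbf x\|\|\mathbf y\|.$$

Such a matrix with $d$ columns is specified by a seed of $\mathcal O(\log(1/\delta')\log(Rd))$ bits.

**Lemma 2** (Jaggi 2013, Theorem 2, specialized). *Let $\psi(\mathbf x)=\langle\mathbf v,\mathbf x\rangle+\|\mathbf x-\mathbf w\|^2/(2\eta)$ and $q\ge2$. Run Frank–Wolfe on $\mathcal K$ with step sizes $2/(j+2)$, $j=0,1,\dots$. One of its first $q$ updates produces a convex combination $\mathbf w'$ of at most $q$ oracle answers such that*
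$$\langle\nabla\psi(\mathbf w'),\mathbf w'-\mathbf u\rangle\le\frac{27D^2}{\eta q}\quad\text{for all }\mathbf u\in\mathcal K.$$

**Definition 2.** *An $r$-embedding is a random matrix $S$ with the following property. For each fixed subspace of dimension at most $r+1$, with probability at least $1-\delta'$, we have $\frac12\|\mathbf x\|\le\|S\mathbf x\|\le2\|\mathbf x\|$ throughout the subspace.*

**Definition 3.** *A recovery sketch of order $q$ is a random linear map $\mathcal R$ with a decoder. For each fixed $\mathbf v$, with probability at least $1-\delta'$, the vector $\hat{\mathbf v}$ decoded from $\mathcal R\mathbf v$ satisfies*
$$|\langle\hat{\mathbf v}-\mathbf v,\mathbf x\rangle|\le D\|\mathbf v\|/\sqrt q\quad\text{for all }\mathbf x\in\mathcal K.\tag{2}$$

Lemma 1 supplies both objects. For the first, take $\gamma=1/4$ and a union bound over a $1/4$-net of the subspace's unit sphere, which has at most $9^{r+1}$ points. This gives an $r$-embedding with $\tilde{\mathcal O}(r)$ rows and seed bits. For the second, take $\gamma=1/(2\sqrt q)$, decode by $\hat{\mathbf v}=\Pi^\top\Pi\mathbf v$, and take a union bound over the $2^a$ points of Assumption 1. This gives a recovery sketch with $\tilde{\mathcal O}(qa)$ rows and seed bits.

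We invoke these guarantees polynomially many times, and we set $\delta'$ to $\delta$ divided by that number.

### Methods

We first describe a single learner that receives its data in batches. We then run it on the network, and finally specialize it to the trace-norm ball.

#### Sketched Online Frank–Wolfe

In step $s=1,\dots,T_0$, the learner receives a sum of at most $N$ gradients,
$$\nabla_s=\sum_{\nu\in\text{step }s}A_\nu^\top\mathbf g_\nu,\qquad\|\mathbf g_\nu\|\le G.$$
It maintains an anchor $\mathbf w\in\mathcal K$ and two sketches of the current block's total gradient. The first sketch affects the decisions at once. The second is read only when the block ends.

> **Algorithm 1: Sketched Online Frank–Wolfe (SOFW)**
>
> **Input:** $\eta,\lambda>0$, integers $m\ge1$ and $q\ge4$, an $(mh)$-embedding $S$
>
> **Initialization:** $B=\max\{1,\lfloor m/(\eta\lambda N)\rfloor\}$; $\mathbf w$ is any oracle answer; $\mathbf z=\mathbf y=\mathbf 0$; draw a recovery sketch $\mathcal R$ of order $q$
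>
> For $s=1,\dots,T_0$:
> 1. Propose $\mathbf x_s=\mathbf w-32\eta S^\top\mathbf z$ and receive $\nabla_s$.
> 2. Set $\mathbf z\leftarrow\mathbf z+S\nabla_s$ and $\mathbf y\leftarrow\mathbf y+\mathcal R\nabla_s$.
> 3. If the block now has $B$ steps, or if $\eta\|\mathbf z\|>D$, end it as follows. Decode $\hat{\mathbf v}$ from $\mathbf y$. Replace $\mathbf w$ by the point of Lemma 2 for $\psi(\mathbf x)=\langle\hat{\mathbf v},\mathbf x\rangle+\|\mathbf x-\mathbf w\|^2/(2\eta)$. Reset $\mathbf z$ and $\mathbf y$, and draw a fresh $\mathcal R$.

**Theorem 1.** *Suppose that Assumption 1 holds and $\eta\le D/(NG)$. Fix in advance matrices $A_\nu$ as in Assumption 2, reference vectors $\mathbf g_\nu^*$, and comparators $\mathbf u_s\in\mathcal K$ of path length $P$. The vectors $\mathbf g_\nu$ may be chosen adaptively, provided that they do not depend on the recovery sketch of the current or a later block. With probability at least $1-\delta$, we have $|\langle\nabla_s,\mathbf x_s\rangle|\le129NGD$ for all $s$, and*

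$$\sum_s\langle\nabla_s,\mathbf x_s-\mathbf u_s\rangle\le\frac{40D(D+P)}{\eta}+256\eta N^2G^2T_0+\frac{58\lambda D^2NT_0}{mq}+\frac{100}{\lambda}\sum_\nu\|\mathbf g_\nu-\mathbf g^*_\nu\|^2.\tag{3}$$

**Remark 2.** The first two terms in (3) are those of online gradient descent. The third is the price of limited memory. The last measures how far the observed gradients stray from a sequence fixed in advance, and smoothness will cancel it.

#### Distributed Sketched Online Frank–Wolfe

Both sketches are linear, so they can be added along the spanning tree. We hide the time this takes by alternating between two independent teams, following Weinberger and Ordentlich (2002). Each team combines several step sizes by exponential weights, following Zhang, Lu, and Zhou (2018).

> **Algorithm 2: Distributed Sketched Online Frank–Wolfe (D-SOFW)**
>
> **Initialization:** Set $N=2n\Delta$, $T_0=\lceil T/(2\Delta)\rceil$, and $\eta_l=2^lD/(NG\sqrt{T_0})$ for integers $0\le l\le\frac12\log_2T_0$. Divide time into batches of $2\Delta$ rounds, and assign the odd and even batches to two teams. Each team has one embedding $S$ and one instance of SOFW for each $\eta_l$.
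>
> In the $s$-th batch of a team:
> 1. All learners play $\mathbf x_s=\sum_l\pi_{s,l}\mathbf x_{s,l}$. Here $\mathbf x_{s,l}$ is the proposal of instance $l$, and the weights sum to one with
> $$\pi_{s,l}\propto2^{-l}\exp\Big(-\sum_{s'<s}\frac{\langle\nabla_{s'},\mathbf x_{s',l}\rangle}{129NGD\sqrt{T_0}}\Big).$$
> 2. Each learner accumulates $S\nabla$, $\mathcal R_l\nabla$ and $\langle\nabla,\mathbf x_{s,l}\rangle$ over its own gradients $\nabla$.
> 3. During the next batch, these sums are added up the tree. The root advances every instance and sends the new state down.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $M\ge a+h$. Set*
$$m=\lceil M/h\rceil,\qquad q=4\lceil M/a\rceil,\qquad\varepsilon=D\sqrt{ah}/M.$$
*Let $\lambda=200\beta$ if $\beta\varepsilon\le G$, and $\lambda=G/\varepsilon$ otherwise. Then D-SOFW uses $\tilde{\mathcal O}(M)$ bits of memory per learner and $\tilde{\mathcal O}(M)$ bits per message. For each fixed comparator sequence in $\mathcal K$, with probability at least $1-\delta$, every learner satisfies*

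$$\mathrm{Regret}_i=\mathcal O\Big(nG\sqrt{\Delta T\,D(D+P_T)}+nT\min\{\beta\varepsilon^2,\,G\varepsilon\}\Big).\tag{4}$$

*The constant is absolute. For inverse-polynomial $\delta$, the bound also holds in expectation.*

**Remark 3.** The first term of (4) is the optimal regret with unlimited memory. For fixed $G,D,\beta$, it dominates once
$$M\gtrsim a+h+\sqrt{ah}\,(T/\Delta)^{1/4}.$$
Without smoothness, the exponent $1/4$ becomes $1/2$. The method is projection-free: only the root calls the oracle, at most $q+1$ times per block and instance.

#### The Trace-Norm Ball

Theorem 2 bounds the state but not the workspace or time within a round. For the problem studied experimentally by Wang et al. (2023), structured sketches control these as well. We count arithmetic operations and, as usual, charge $\tilde{\mathcal O}(r^3)$ for an $r\times r$ singular value decomposition.

**Theorem 3.** *Let $\mathcal K$ be the trace-norm ball of radius $D$ in $\mathbb R^{h\times k}$, and let $f_{t,i}(X)=\ell_{t,i}(X\mathbf e_{t,i})$ with $\|\mathbf e_{t,i}\|\le1$. Suppose that Assumptions 2 and 3 hold and $m\le\min\{k,h,\sqrt T\}$. There is a variant of D-SOFW such that, for each fixed comparator in $\mathcal K$, with probability at least $1-\delta$:*

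- *every learner has static regret $\mathcal O\big(nGD\sqrt{\Delta T}+nT\min\{\beta D^2/m^2,\,GD/m\}\big)$;*
- *memory, including workspace, and message size are $\tilde{\mathcal O}(m(k+h))$;*
- *each learner spends $\tilde{\mathcal O}(m(k+h))$ amortized time per round and per message.*

**Remark 4.** For logistic losses and constant $D$, the choice $m=\lceil(T/\Delta)^{1/4}\rceil$ gives optimal regret, provided this $m$ is at most $\min\{k,h\}$. When $m\ll\min\{k,h\}$, a round costs less than writing down one $h\times k$ matrix.

### Lower Bounds

In the next theorem, the learners may use unlimited computation and a free public random tape. They may play any integrable decisions in $\mathbb R^d$.

**Theorem 4.** *Let $h\le M\le d/13$ and $0\le P\le DT/\Delta$. Let $\mathcal K$ be $\mathcal K_p$ with $p\le M$, or the group-lasso or trace-norm ball in $\mathbb R^{h\times k}$, in which case put $p=h$. Set $\varepsilon=D\sqrt{ph}/M$. Consider any graph satisfying Assumption 3 and any algorithm with at most $2^M$ states per learner. There are losses satisfying Assumption 2, comparators with $P_T\le P$, and a learner $i$ such that*

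$$\mathbb E[\mathrm{Regret}_i]=\Omega\Big(nG\sqrt{\Delta T\,D(D+P)}+nT\min\{\beta\varepsilon^2,\,G\varepsilon\}\Big).\tag{5}$$

*The first term holds without a memory limit. For deterministic algorithms, linear losses already force static regret $\Omega(nTG\varepsilon)$. For the matrix sets, all these losses have the form $\ell(X\mathbf e)$.*

**Remark 5.** Whenever $a=\tilde{\mathcal O}(p)$, the bounds (4) and (5) agree on their common range, up to logarithmic factors in $M$. This includes $\mathcal K_p$ for all $p$ and $h$, the group-lasso ball, and the trace-norm ball with $k=\mathcal O(h)$.

## Theoretical Analysis

The main difficulty is that the gradients depend on $S$ through the decisions, so $S$ need not preserve the norm of their sum. We therefore need an inequality that holds for all gradients at once.

**Lemma 3.** *Let $S$ be an $r$-embedding, and fix a vector $\mathbf v$ and a matrix $A$ with $d$ rows. With probability at least $1-d\delta'$,*

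$$\|\mathbf v+A\mathbf x\|\le2\|S(\mathbf v+A\mathbf x)\|+5\|A\|_F\|\mathbf x\|/\sqrt r\quad\text{for all }\mathbf x,\tag{6}$$

$$\|SA\|\le2\|A\|+2\|A\|_F/\sqrt r.\tag{7}$$

*Proof.* Split the singular value decomposition of $A$, in decreasing order, into groups of $r$ terms: $A=A^{(0)}+A^{(1)}+\cdots$. Require that $S$ embed the span of $\mathbf v$ and the range of $A^{(0)}$, and also the range of each later $A^{(j)}$. These are at most $d$ subspaces.

Let $\mathbf x^{(j)}$ be the projection of $\mathbf x$ on the row space of $A^{(j)}$. Since $\|A^{(j)}\|\le\|A^{(j-1)}\|_F/\sqrt r$, the Cauchy–Schwarz inequality gives
$$\sum_{j\ge1}\|A^{(j)}\mathbf x\|\le\frac1{\sqrt r}\sum_{j\ge1}\|A^{(j-1)}\|_F\|\mathbf x^{(j)}\|\le\frac{\|A\|_F\|\mathbf x\|}{\sqrt r}=:\rho.$$
Hence $\sum_{j\ge1}\|SA^{(j)}\mathbf x\|\le2\rho$, which gives (7). For (6),
$$\|\mathbf v+A\mathbf x\|\le2\|S(\mathbf v+A^{(0)}\mathbf x)\|+\rho\le2\|S(\mathbf v+A\mathbf x)\|+5\rho.\qquad\square$$

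### Proof of Theorem 1

For an interval $I$ of steps, write $\nabla_I=\sum_{s\in I}\nabla_s$ and $V_I=\sum_{s\in I}\sum_{\nu\in\text{step }s}\|\mathbf g_\nu-\mathbf g_\nu^*\|^2$. Let $V$ be this sum over all steps. For the analysis, we end the last block at step $T_0$.

**The good event.** Apply (7) to each $A_\nu^\top$ with $r=mh$. This gives $\|SA_\nu^\top\|\le4$, and hence
$$\|S\nabla_s\|\le4NG\quad\text{for all }s.\tag{8}$$

Next, consider an interval $I$ of at most $B$ steps. Write $\nabla_I=\mathbf v+A\mathbf x$, where $\mathbf v=\sum_\nu A_\nu^\top\mathbf g^*_\nu$, the matrix $A$ places the $A_\nu^\top$ side by side, and $\mathbf x$ stacks the differences $\mathbf g_\nu-\mathbf g_\nu^*$. Both $\mathbf v$ and $A$ are fixed in advance, and $\|A\|_F^2\le BNh$. By (6), for all such intervals,
$$\|\nabla_I\|\le2\|S\nabla_I\|+5\sqrt{BNV_I/m}.\tag{9}$$

Finally, a block's recovery sketch influences neither its gradients nor its length. So (2) holds for the total gradient of every block. These events hold together with probability at least $1-\delta$, and we assume them from now on.

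Whenever a decision is proposed, $\eta\|\mathbf z\|\le D$. By (8), $|\langle\nabla_s,\mathbf x_s\rangle|\le NGD+128NGD$, which is the first claim.

**The anchor.** Let block $I$ have anchor $\mathbf w$ and next anchor $\mathbf w'$, and let $\bar{\mathbf u}$ be its first comparator. Decompose
$$\langle\nabla_I,\mathbf w-\bar{\mathbf u}\rangle=\langle\nabla_I,\mathbf w-\mathbf w'\rangle+\langle\nabla_I-\hat{\mathbf v},\mathbf w'-\bar{\mathbf u}\rangle+\langle\hat{\mathbf v},\mathbf w'-\bar{\mathbf u}\rangle.$$

- The first term is at most $\frac\eta2\|\nabla_I\|^2+\frac1{2\eta}\|\mathbf w-\mathbf w'\|^2$.
- By (2), the second is at most $2D\|\nabla_I\|/\sqrt q\le\frac\eta2\|\nabla_I\|^2+\frac{2D^2}{\eta q}$.
- By Lemma 2, the third is at most $\frac1\eta\langle\mathbf w-\mathbf w',\mathbf w'-\bar{\mathbf u}\rangle+\frac{27D^2}{\eta q}$.

Adding these bounds gives
$$\langle\nabla_I,\mathbf w-\bar{\mathbf u}\rangle\le\frac{\|\mathbf w-\bar{\mathbf u}\|^2-\|\mathbf w'-\bar{\mathbf u}\|^2}{2\eta}+\eta\|\nabla_I\|^2+\frac{29D^2}{\eta q}.\tag{10}$$
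On $\mathcal K$, the function $\mathbf u\mapsto\|\mathbf w-\mathbf u\|^2$ is $4D$-Lipschitz and at most $4D^2$. So the first terms of (10) sum over the blocks to at most $2D(D+P)/\eta$.

Suppose that $\eta\lambda N>m$. Then every block is one step and $\mathbf x_s=\mathbf w$. Summing (10), with $\|\nabla_s\|\le NG$ and $1/\eta<\lambda N/m$, proves (3). We may therefore assume $\eta\lambda N\le m$, so that
$$\frac{m}{2\eta\lambda N}\le B\le\frac m{\eta\lambda N}.\tag{11}$$

**The correction.** Expanding $\|\mathbf z+S\nabla_s\|^2$ and telescoping within the block gives
$$\sum_{s\in I}\langle\nabla_s,\mathbf x_s-\mathbf w\rangle=-16\eta\|S\nabla_I\|^2+16\eta\sum_{s\in I}\|S\nabla_s\|^2.\tag{12}$$
By (8), the last term is at most $256\eta N^2G^2|I|$. By (9) and (11),
$$\eta\|\nabla_I\|^2\le8\eta\|S\nabla_I\|^2+50V_I/\lambda.$$
Thus half of the negative term in (12) pays for $\eta\|\nabla_I\|^2$ in (10), up to $50V_I/\lambda$.

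If the block ends because $\eta\|\mathbf z\|>D$, the other half has magnitude at least $8D^2/\eta\ge29D^2/(\eta q)$. It then cancels the last term of (10). At most $1+T_0/B$ blocks end for another reason. Using (11) and $q\ge4$, we obtain
$$\sum_I\sum_{s\in I}\langle\nabla_s,\mathbf x_s-\bar{\mathbf u}\rangle\le\frac{10D^2+2DP}{\eta}+256\eta N^2G^2T_0+\frac{58\lambda D^2NT_0}{mq}+\frac{50V}\lambda.\tag{13}$$

**Motion of the comparator within blocks.** Cut each block greedily into maximal segments $J$ whose internal comparator path $P_J$ is at most $D$. Each cut accounts for more than $D$ of the total path, so there are at most $P/D$ cuts. Put $\rho_J=P_J$ for the first segment of a block, and $\rho_J=P_J+2D$ for the others. Then $\rho_J\le3D$ and $\sum_J\rho_J\le3P$.

For $J=[s_0,s_1]$, summation by parts gives
$$\sum_{s\in J}\langle\nabla_s,\bar{\mathbf u}-\mathbf u_s\rangle=\langle\nabla_J,\bar{\mathbf u}-\mathbf u_{s_0}\rangle+\sum_{s=s_0+1}^{s_1}\langle\nabla_{[s,s_1]},\mathbf u_{s-1}-\mathbf u_s\rangle\le\rho_J\max_{J'\subseteq J}\|\nabla_{J'}\|,$$
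where $J'$ ranges over subintervals. Each $S\nabla_{J'}$ is a difference of two values of $\mathbf z$ from the same block, so its norm is at most $2D/\eta+4NG\le6D/\eta$. By (9) and (11), the display is at most
$$\frac{12D\rho_J}\eta+5\rho_J\sqrt{\frac{V_J}{\eta\lambda}}\le\frac{12D\rho_J}{\eta}+\frac{\rho_J^2}{8\eta}+\frac{50V_J}{\lambda}.$$
The sum over all segments is at most $38DP/\eta+50V/\lambda$. Adding this to (13) proves (3). $\square$

### Proof of Theorem 2

Passing sums up the tree and the new state down takes at most $2\Delta$ rounds. So each team is updated before its next batch, and each instance runs exactly as in Algorithm 1, with at most $N$ gradients per step. We pad with zero losses so that each team has $T_0$ steps. Since $\Delta\le T$,
$$NT_0\le3nT,\qquad N\sqrt{T_0}\le n\sqrt{6\Delta T}.\tag{14}$$

Replace each comparator by the first comparator of its batch. The global loss is $nG$-Lipschitz, so this changes (1) by at most
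$$nG\min\{2\Delta P_T,\,2DT\}\le2nG\sqrt{\Delta TDP_T}.$$

Now fix a team. Its comparators have path length $P\le P_T$, and $1+P/D\le2T_0$. Choose the largest $l$ with $4^l\le\min\{1+P/D,\,T_0\}$. Then $4^l\ge(1+P/D)/8$. For $\eta=\eta_l$, the first two terms of (3) are therefore $\mathcal O(NG\sqrt{T_0D(D+P)})$.

An instance's current recovery sketch affects nothing before its block ends, so Theorem 1 applies to every instance. In particular, the losses fed to exponential weights lie in $[-C,C]$ with $C=129NGD$. With rate $\alpha$ and prior weight $\pi_{1,l}$, their regret to expert $l$ is at most $\alpha^{-1}\ln(1/\pi_{1,l})+\alpha C^2T_0/2$ (Cesa-Bianchi and Lugosi 2006). Here $\alpha=1/(C\sqrt{T_0})$ and $\pi_{1,l}\ge2^{-l-1}$, so this is at most $C\sqrt{T_0}(l+2)\le2C\sqrt{T_0(1+P/D)}$.

Since $D^2/(mq)\le\varepsilon^2$, the played points satisfy
$$\sum_s\langle\nabla_s,\mathbf x_s-\mathbf u_s\rangle\le\mathcal O\big(NG\sqrt{T_0D(D+P)}\big)+58\lambda\varepsilon^2NT_0+\frac{100V}{\lambda}.\tag{15}$$

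*Case $\beta\varepsilon\le G$.* Take $\mathbf g_\nu^*=\nabla\ell_\nu(A_\nu\mathbf u_s)$. These vectors are fixed in advance because the adversary is oblivious. Convexity and smoothness give (Nesterov 2004, Theorem 2.1.5)
$$\ell_\nu(A_\nu\mathbf x_s)-\ell_\nu(A_\nu\mathbf u_s)\le\langle A_\nu^\top\mathbf g_\nu,\mathbf x_s-\mathbf u_s\rangle-\frac{\|\mathbf g_\nu-\mathbf g_\nu^*\|^2}{2\beta}.$$
Since $100/\lambda=1/(2\beta)$, the term in $V$ cancels. The remaining extra term is $\mathcal O(\beta\varepsilon^2NT_0)$.

*Case $\beta\varepsilon>G$.* Take $\mathbf g_\nu^*=\mathbf 0$, so that $V\le G^2NT_0$. The last two terms of (15) total at most $158G\varepsilon NT_0$, and convexity bounds the regret by the left side of (15).

Adding the two teams and using (14) proves (4). All learners play the same points, so the bound holds for each of them. A normalized sign matrix has operator norm at most $\sqrt d$, so decisions always have norm at most $33D\sqrt d$. The bound in expectation follows.

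**Memory.** An instance consists of $q$ oracle answers with their weights, $\tilde{\mathcal O}(mh+qa)=\tilde{\mathcal O}(M)$ sketch coordinates, and the seeds. There are $\mathcal O(\log 2T)$ instances. Incoming sums are added into a single buffer.

To count bits, round each local contribution to a grid, after which additions are exact. Also round the anchors and weights. Use relative precision $\xi$, and let $\Lambda=2ndTM/\delta$. All stored quantities are bounded by $\Lambda^{\mathcal O(1)}$ in units of $G$, $D$ or $GD$, and $\Lambda^{-\mathcal O(1)}\le\eta_lG/D\le1$. Hence each inequality above changes by at most $\xi GD\Lambda^{\mathcal O(1)}$, in units of regret.

The probabilistic statements are unaffected. Indeed, (8) and (9) hold for all values of the gradients, and a recovery sketch still has no influence on its own block. So $\xi=\Lambda^{-\mathcal O(1)}$ suffices, and each number takes $\mathcal O(\log\Lambda)$ bits. $\square$

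### Proof of Theorem 3

Use only the step size $\eta_0$, with $q=4m$, $\varepsilon=D/m$, and $\lambda$ chosen as in Theorem 2. We replace both sketches by structured ones, built from explicitly stored sign matrices.

**The embedding.** Use the map $X\mapsto XS_0^\top$, where $S_0$ is an $m$-embedding of $\mathbb R^k$. The proof of Theorem 1 used $S$ only through (8) and (9). A gradient has the form $\mathbf g_\nu\mathbf e_\nu^\top$, so (8) follows from $\|S_0\mathbf e_\nu\|\le2$.

For (9), let $E$ be the matrix whose columns are the features in $I$, so that $\|E\|_F^2\le BN$. The transpose of row $c$ of $\nabla_I$ is $\mathbf v_c+E\mathbf x_c$. Here $\mathbf v_c$ is fixed in advance and $\sum_c\|\mathbf x_c\|^2=V_I$. Apply (6) to each of the $h$ rows, and then the triangle inequality in $\mathbb R^h$. This gives (9).

**The recovery sketch.** We use the single-pass reconstruction of Clarkson and Woodruff (2009), in the form given by Tropp et al. (2017). Let $r=841q$. Let $\Phi$ be an $r$-embedding of $\mathbb R^k$ with $r'\ge r$ rows, and let $\Psi$ be an independent $r'$-embedding of $\mathbb R^h$. For a matrix $H$, store $Y=H\Phi^\top$ and $Z=\Psi H$. Let $Q$ be an orthonormal basis of the range of $Y$, and decode
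$$\hat H=Q(\Psi Q)^\dagger Z.$$

To cover rounding, allow errors of operator norm $\zeta$ in $Y$ and $Z$. Put $R=(I-QQ^\top)H$. A unit vector $\mathbf x$ orthogonal to the range of $Y$ has $\|\Phi H^\top\mathbf x\|\le\zeta$. Applying (6) to $A=H^\top$ and $\mathbf v=\mathbf 0$ therefore gives
$$\|R\|\le5\|H\|_F/\sqrt r+2\zeta.$$

The matrices $Q$ and $R$ are independent of $\Psi$. So, with high probability, $\Psi Q$ has full column rank, $\|(\Psi Q)^\dagger\|\le2$, and (7) applies to $R$. Up to an error of norm $2\zeta$, we have $\hat H-H=-R+Q(\Psi Q)^\dagger\Psi R$. Hence
$$\|\hat H-H\|\le5\|R\|+\frac{4\|H\|_F}{\sqrt r}+2\zeta\le\frac{\|H\|_F}{\sqrt q}+12\zeta.$$
By duality of the operator and trace norms, this is (2), up to a negligible rounding term. The regret bound now follows as in Theorem 2, with $P=0$.

**Cost.** Decisions are kept in factored form with rank $\tilde{\mathcal O}(m)$. Predicting, updating the sketches with a rank-one gradient, and handling a message each take $\tilde{\mathcal O}(m(k+h))$ time and space.

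At the end of a block, the root decodes $\hat H$ and computes a thin singular value decomposition of $W-\eta\hat H$, where $W$ is the anchor. This takes $\tilde{\mathcal O}(m^2(k+h))$ time. Start Frank–Wolfe at zero. All its iterates can be taken diagonal in these singular vectors, so each oracle call just selects a largest entry of a diagonal.

It remains to count blocks. By (8), at most $4\eta_0NGT_0/D=4\sqrt{T_0}$ blocks end because $\eta\|\mathbf z\|>D$. Since $\lambda\le200Gm/D$, at most $2\eta_0\lambda NT_0/m\le400\sqrt{T_0}$ blocks reach length $B$. The total cost of ending blocks is thus $\tilde{\mathcal O}(\sqrt T\,m^2(k+h))$. This is $\tilde{\mathcal O}(Tm(k+h))$ because $m\le\sqrt T$. $\square$

### Proof of Theorem 4

It suffices to force each term of (5) separately. We draw the instance at random, and averaging then yields a fixed instance.

**The memory term.** This is a counting argument. Let $r=\lceil12M/h\rceil$, so that $12M\le rh\le13M\le d$. Divide $rh$ coordinates into $r$ groups of size $h$. In the matrix case, the groups are columns. Draw $\mathbf u$ with independent uniform entries $\pm\rho$ on these coordinates and zeros elsewhere, where $\rho=D\sqrt p/(14M)$.

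The vector $\mathbf u$ is a sum of $\lceil rh/p\rceil\le14M/p$ vectors that are $p$-sparse and have norm at most $pD/(14M)$. In the matrix case, these are single columns. Hence $\mathbf u\in\mathcal K$. Put $\sigma=\rho\sqrt h=\varepsilon/14$.

In round $t$, let $A_t$ select a fresh uniformly random group. Give every learner the loss $\phi(\|A_t(\mathbf x-\mathbf u)\|)$, where
$$\phi(x)=\begin{cases}\beta x^2/2,&x\le G/\beta,\\ Gx-G^2/(2\beta),&x>G/\beta,\end{cases}$$
and $\phi(x)=Gx$ if $\beta=\infty$. These losses satisfy Assumption 2, and $\mathbf u$ has loss zero. Moreover, $\phi(x)/x^2$ is nonincreasing and $\phi(\sigma)\ge\frac12\min\{\beta\sigma^2,G\sigma\}$.

Fix the round, the learner and the random tape, in which we include any private randomness. The learner has at most $2^M$ possible decisions, and this list is independent of $\mathbf u$. By Hoeffding's inequality, a given decision has the wrong sign on fewer than $rh/4$ of the coordinates with probability at most $e^{-rh/8}$. Since $2^Me^{-rh/8}\le1/2$, with probability at least $1/2$ every decision on the list has at least $rh/4$ wrong signs.

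If a fraction $\theta$ of the signs in a group are wrong, selecting that group costs at least $\phi(\sigma\sqrt\theta)\ge\theta\phi(\sigma)$. The group is chosen independently of the decision. So the expected global loss is at least $n\phi(\sigma)/8$ per round, which gives the second term of (5).

For a deterministic algorithm, fix a learner $i$ and use the linear losses $\langle\mathbf g_t,A_t\mathbf x\rangle$ instead. Take $\mathbf g_t$ of norm $G$ in the direction of $A_t(\mathbf x_{t,i}-\mathbf u)$. These losses can be computed in advance by simulating the algorithm. The regret is $nG\sum_t\|A_t(\mathbf x_{t,i}-\mathbf u)\|$, and the same count shows that its expectation is at least $nTG\sigma/8$.

**The network term.** Put $w=\lceil\Delta/2\rceil$. For $n\ge2$, take two vertices at distance $\Delta$. One of them, say $i$, is at distance at least $w$ from every vertex of a set $F$ with $|F|\ge n/2$. For $n=1$, take $F=\{i\}$.

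Divide time into $W=\lfloor T/w\rfloor$ windows of length $w$, and draw an independent sign $\epsilon$ for each. During a window, give the learners in $F$ the loss $\epsilon Gx_1$, where $x_1$ is the first coordinate. All other losses are zero. Learner $i$ cannot use the sign before the window ends, so its expected global loss is zero.

Group the windows into $L=\max\{1,\lceil P/(2D)\rceil\}\le W$ periods of at least $\lfloor W/L\rfloor$ consecutive windows each. In each period, let the comparator be the better of the two points with first coordinate $\pm D$ and zeros elsewhere. Its path length is at most $2D(L-1)\le P$. By Khintchine's inequality, the expected regret is at least
$$\frac n2\,GDwL\sqrt{\frac{W}{4L}}\ge\frac n{14}\,G\sqrt{\Delta T\,D(D+P)},$$
where we used $w^2W\ge\Delta T/4$ and $L\ge(D+P)/(3D)$. $\square$

## Conclusion and Future Work

For improper online prediction against an oblivious adversary, a hashed correction and a sparse anchor reduce each other's errors. With smooth losses, the cost of limited memory falls from order $T/M$ to order $T/M^2$, while the optimal network term and the optimal dependence on path length are retained. For the sets in Remark 5, the resulting tradeoff is tight up to logarithmic factors in memory.

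Two questions remain open. We do not know whether the same tradeoff is possible when every decision must lie in $\mathcal K$. For the trace-norm ball with $k\gg h$, our upper and lower bounds do not match. We have not optimized the constants or run experiments.
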